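\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}

\title{A $\sqrt n$ threshold for extra information in fixed-dimensional stochastic strongly convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cheng asked how much information beyond one first-order oracle call per sample is needed to reach the error $\sigma^2/(2\lambda n)$ in stochastic $\lambda$-strongly convex optimization. We answer this in fixed dimension, for convex samples whose subgradients have norm at most $G$ and variance at most $\sigma^2$, on a domain of diameter at most $(G-\sigma)/\lambda$. If $m$ of the $n$ samples may be inspected again, the minimax error is asymptotic to $\sigma^2/(2\lambda n)$ if and only if $m/\sqrt n\to\infty$. Above this threshold, one more oracle call on each of those samples is enough, with no smoothness assumption. When $m=O(\sqrt n)$, revealing them completely is not enough. In particular, one call per sample cannot close the gap, even in dimension one.
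\end{abstract}

\section{Problem Setting}

Let $\Gamma\subset\mathbb R^d$ be a known compact convex set with nonempty interior and Euclidean diameter $D$. The objective is $f=\E\tilde f$, where $\tilde f$ is a random function on $\Gamma$ with integrable values and a measurable subgradient selection $\nabla\tilde f$. We write $\nabla f(x)=\E\nabla\tilde f(x)$ and assume, for all $x\in\Gamma$:
\begin{subequations}\label{class}
\begin{align}
&\tilde f\text{ is convex and }\|\nabla\tilde f(x)\|\le G,\\
&f\text{ is $\lambda$-strongly convex},\\
&\E\|\nabla\tilde f(x)-\nabla f(x)\|^2\le\sigma^2 .
\end{align}
\end{subequations}
The minimizer is $w^*$, and the suboptimality of $y$ is $S(y)=f(y)-f(w^*)$. The values of $\tilde f$ may contain a random additive constant.

A method, possibly randomized, goes through independent samples $\tilde f_1,\dots,\tilde f_n$. For each one it chooses $x_i\in\Gamma$ and receives $\tilde f_i(x_i)$ and $\nabla\tilde f_i(x_i)$. On at most $m$ occasions, chosen adaptively, it may also return to a sample it has already drawn. We consider two kinds of return:
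\begin{itemize}
\item a \emph{second call}, which gives the value and subgradient of that sample at one more point;
\item a \emph{full reveal}, which gives the entire sample function.
\end{itemize}
Let $R^{(2)}_{n,m}$ and $R^{(\infty)}_{n,m}$ be the corresponding minimax values of $\E S(y)$ over all instances satisfying \eqref{class}, where $y\in\Gamma$ is the output. Both are nonincreasing in $m$, and $R^{(\infty)}_{n,m}\le R^{(2)}_{n,m}$.

Cheng \cite{cheng} gave the bound $2G^2/(\lambda(n+3))$ for $m=0$. He compared it with $\sigma^2/(2\lambda n)$, a rate that he attributes to empirical risk minimization on fully revealed samples \cite{sridharan}. He asked whether first-order methods can close this gap and, if they cannot, how much more must be known about the samples. Theorems \ref{upper} and \ref{lower} below place the answer at $m\asymp\sqrt n$ when $d$ is fixed and $\sigma+\lambda D\le G$.

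Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Algorithm}

Most samples are spent on stochastic gradient descent (SGD), whose averaged subgradient estimates a linear part of $f$. The remainder is an average of Bregman divergences
\[
\B_f(x\|z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle .
\]
Two calls on one sample give an unbiased estimate $\B_{\tilde f}(x\|z)$ of such a divergence. This estimate is nonnegative, so its variance is at most its range times its mean. Near the solution these are of order $n^{-1/2}$ and $n^{-1}$. Hence slightly more than $\sqrt n$ such estimates give accuracy $o(1/n)$.

In this section and the next we rescale so that $\lambda=G=1$, and we may assume $\sigma\le1$. Let $1\le m\le n$. The algorithm uses one of two search routines, each with a cost factor $L\ge1$. The routine of Lemma \ref{newton} has $L=d\ln(10n)$. The routine of Lemma \ref{grid} has $L=L_d$, a constant depending only on $d$. Put
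\[
\delta=(L\sqrt n/m)^{1/30}.
\]
If $\delta>1/12$, we run weighted SGD, which satisfies $\E S(y)\le 2/(n+1)$ \cite{lsb}. Otherwise we set
\[
k=\lceil\delta n\rceil,\quad N=n-3k,\quad M=\lfloor\delta m\rfloor,\quad r^2=\frac{\delta^{-5}}n,\quad \tau=\frac{\delta^2}n,\quad \mathcal I=\{k+1,\dots,n-2k\},
\]
and run Algorithm 1, in which $\Pi$ is the projection onto $\Gamma$.

\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 1}\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Choose any $x_1\in\Gamma$
\FOR{$t=1,\dots,n-2k$}
\STATE $g_t\gets\nabla\tilde f_t(x_t)$, \quad $x_{t+1}\gets\Pi(x_t-g_t/t)$
\ENDFOR
\STATE $\hat g\gets\frac1N\sum_{t\in\mathcal I}g_t$, \quad $Q\gets\{x\in\Gamma:\|x-x_{k+1}\|\le r\}$
\STATE Find $z_1\in Q$ by the search routine, calling at most $M$ fresh samples twice each
\FOR{$i=1,\dots,k$}
\STATE $z_{i+1}\gets\Pi\big(z_i-\frac\delta n\nabla\tilde f(z_i)\big)$ with a fresh sample $\tilde f$
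\ENDFOR
\STATE Output $y=\frac1k\sum_{i=1}^kz_i$
\end{algorithmic}
\rule{\linewidth}{0.5mm}
\medskip

Since $M\le k$, at most $n$ samples are used. From $n^{-1/60}\le\delta\le1/12$ we obtain
\begin{equation}\label{params}
k\le2\delta n,\qquad N\ge(1-6\delta)n\ge\frac n2\ge k,\qquad M\ge\tfrac12\delta^{-29}L\sqrt n,\qquad p:=\frac{Lr^3}{M\tau^2}\le2\delta^{16}.
\end{equation}

\section{Analysis}

Write $\xi_t=g_t-\nabla f(x_t)$ and $V_t=\|x_t-w^*\|^2$, and let
\[
\xi=\frac1N\sum_{t\in\mathcal I}\xi_t,\qquad \zeta=\frac1N\sum_{t\in\mathcal I}\langle\xi_t,x_t-w^*\rangle .
\]
The $\xi_t$ are martingale differences, so $\E\|\xi\|^2\le\sigma^2/N$. Also $\|\xi\|\le2$. We first show that the SGD iterates stay close to $w^*$, using a fourth-moment version of the usual distance recursion \cite{rss}.

\begin{lemma}\label{sgd}
We have $\E V_t^2\le27/t^2$. The event
\[
\mathcal G=\Big\{\max_{t\in\mathcal I}\|x_t-w^*\|\le r/2\ \text{ and }\ |\zeta|\le r^2\Big\}
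\]
fails with probability at most $C\delta^8$.
\end{lemma}

\begin{proof}
Strong convexity gives $\langle\nabla f(x),x-w^*\rangle\ge\|x-w^*\|^2$, so $V_t\le1$. Moreover,
\[
0\le V_{t+1}\le V_t+Y_t,\qquad Y_t=-\tfrac2t\langle g_t,x_t-w^*\rangle+t^{-2}.
\]
Let $\E_t$ denote expectation given the past. Then $\E_tY_t\le-2V_t/t+t^{-2}$ and $Y_t^2\le8V_t/t^2+2/t^4$. Using $10V_t/t^2\le V_t^2/t+25/t^3$, we get
\[
\E_tV_{t+1}^2\le\Big(1-\frac4t\Big)V_t^2+\frac{10V_t}{t^2}+\frac2{t^4}\le\Big(1-\frac3t\Big)V_t^2+\frac{27}{t^3}.
\]
The first claim is trivial for $t\le3$. It then follows by induction, since $t^{-2}-2t^{-3}\le(t+1)^{-2}$.

The recursion also shows that $V_t^2+\sum_{s\ge t}27/s^3$ is a nonnegative supermartingale. By the maximal inequality, the first condition of $\mathcal G$ fails with probability at most $C/(k^2r^4)$. Further, $\E\zeta^2\le N^{-2}\sum_{t\in\mathcal I}\E V_t\le C/k^2$, so Chebyshev's inequality gives the same bound for the second condition. Finally, $k^2r^4\ge\delta^{-8}$.
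\end{proof}

The search minimizes a tilted objective $F$. Define
\[
F(x)=f(x)+\langle\xi,x\rangle,\qquad u=\arg\min_QF,\qquad\Phi(x)=F(x)-F(u),\qquad B(x)=\frac1N\sum_{t\in\mathcal I}\B_f(x\|x_t).
\]
By the definition of $\hat g$,
\begin{equation}\label{split}
F(x)=\langle\hat g,x\rangle+B(x)+\text{const}.
\end{equation}
The next lemma takes the place of a smoothness assumption.

\begin{lemma}\label{bregman}
On $\mathcal G$, the set $Q$ contains $w^*$ and every $x_t$ with $t\in\mathcal I$, and
\begin{equation}\label{small}
B(x)\le\Phi(x)+6r^2\qquad\text{for all }x\in Q .
\end{equation}
\end{lemma}

\begin{proof}
The inclusions follow from the triangle inequality. For $x\in Q$, substitute $\nabla f(x_t)=g_t-\xi_t$ in $B(x)$ and use $f(x_t)\ge f(w^*)$. This gives
\[
B(x)\le F(x)-F(w^*)+\frac1N\sum_{t\in\mathcal I}\langle g_t,x_t-x\rangle-\zeta .
\]
Here $F(x)-F(w^*)\le\Phi(x)$, because $w^*\in Q$. The SGD step satisfies
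\[
\langle g_t,x_t-x\rangle\le\frac t2\big(\|x_t-x\|^2-\|x_{t+1}-x\|^2\big)+\frac1{2t}.
\]
Since $\|x_t-x\|\le2r$ on $\mathcal I$, summation by parts bounds the sum over $\mathcal I$ by $2nr^2+N/(2k)\le5Nr^2$. Together with $|\zeta|\le r^2$, this proves \eqref{small}.
\end{proof}

In the next two lemmas we condition on the first loop and assume $\mathcal G$. We repeatedly use the bound
\begin{equation}\label{range}
0\le\B_{\tilde f}(x\|z)\le4r,\qquad\text{and hence}\qquad \B_{\tilde f}(x\|z)^2\le4r\,\B_{\tilde f}(x\|z),\qquad x,z\in Q .
\end{equation}

The first routine is the online Newton step of Hazan, Agarwal and Kale \cite{hak}. We use its second-order regret bound in the manner of \cite{metagrad}.

\begin{lemma}\label{newton}
(Newton search) For $L=d\ln(10n)$, there is a routine that calls $M$ samples twice each, uses only subgradients, and returns $z_1\in Q$ with $\Pr(\Phi(z_1)>\tau)\le C\delta^8$.
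\end{lemma}

\begin{proof}
Let $\kappa=\sqrt{L/(Mr^3)}$. By \eqref{params}, $\kappa\le1/(18r)$ and $rM\ge1$. Start from $y_1=x_{k+1}$ and $H_0=I$. At step $s=1,\dots,M$, draw a fresh $\tilde f$ and a uniform $t\in\mathcal I$, and set
\begin{align*}
v_s&=\hat g+\nabla\tilde f(y_s)-\nabla\tilde f(x_t),\qquad H_s=H_{s-1}+v_sv_s^T,\\
y_{s+1}&=\arg\min_{x\in Q}\Big\{\langle v_s,x\rangle+\frac\kappa2\|x-y_s\|_{H_s}^2\Big\}.
\end{align*}
Return $z_1=\frac1M\sum_{s\le M}y_s$.

The optimality condition for $y_{s+1}$ gives
\[
\langle v_s,y_s-u\rangle\le\frac\kappa2\big(\|y_s-u\|_{H_s}^2-\|y_{s+1}-u\|_{H_s}^2\big)+\frac1{2\kappa}v_s^TH_s^{-1}v_s .
\]
Since $\|v_s\|\le3$, we have $\sum_sv_s^TH_s^{-1}v_s\le\ln\det H_M\le L$. Summing over $s$,
\begin{equation}\label{ons}
\sum_s\langle v_s,y_s-u\rangle\le\frac{\kappa r^2}2+\frac\kappa2\sum_s\langle v_s,y_s-u\rangle^2+\frac L{2\kappa}.
\end{equation}

The conditional mean of $v_s$ is $\nabla f(y_s)+\xi$, a subgradient of $F$. So the conditional mean $\rho_s$ of $\langle v_s,y_s-u\rangle$ satisfies $\Phi(y_s)\le\rho_s\le6r$. By the three-point identity,
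\[
\langle v_s,y_s-u\rangle=\langle\hat g,y_s-u\rangle+\B_{\tilde f}(u\|y_s)+\B_{\tilde f}(y_s\|x_t)-\B_{\tilde f}(u\|x_t).
\]
The three divergences have means $\rho_s-\Phi(y_s)$, $B(y_s)$ and $B(u)$. By \eqref{small}, these add up to at most $\rho_s+12r^2$. By \eqref{range}, the conditional variance is therefore at most $12r(\rho_s+12r^2)$, and
\[
\E_s\langle v_s,y_s-u\rangle^2\le18r\rho_s+144r^3 .
\]
Take expectations in \eqref{ons} and use $18\kappa r\le1$ to move the $\rho_s$ terms to the left:
\[
\E\Phi(z_1)\le\frac1M\sum_s\E\rho_s\le145\kappa r^3+\frac L{\kappa M}=146\,\tau\sqrt p .
\]
Markov's inequality and \eqref{params} finish the proof.
\end{proof}

To locate the threshold exactly, we must remove the factor $\ln n$. It arises because the sublevel sets of $F$ can be very thin. The second routine follows their shape with simplices of nearly maximal volume, which play the role of the barycentric spanners of \cite{ak}.

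\begin{lemma}\label{grid}
(Grid search) There is a constant $L_d$ such that, for $L=L_d$, some routine calls at most $M$ samples twice each and returns $z_1\in Q$ with $\Pr(\Phi(z_1)>\tau)\le C\delta^8$.
\end{lemma}

\begin{proof}
Let $Q_\Delta=\{x\in Q:\Phi(x)\le\Delta\}$. We use three geometric facts.
\begin{enumerate}
\item By convexity, $\vol Q_{s\Delta}\ge s^d\vol Q_\Delta$ for $0<s\le1$.
\item Replacing a vertex of a simplex by $x$ multiplies the volume by the absolute value of the corresponding barycentric coordinate of $x$. So a convex body lies in the region where all barycentric coordinates of its largest inscribed simplex are at most $1$. That simplex therefore has at least $d^{-d}$ of the body's volume.
\item Put $\beta=\frac12(8d)^{-d}$. There is a finite set $\mathcal N$, depending only on $d$, with the following property. Every simplex in $[-1/\beta,1/\beta]^d$ of volume at least $(16d)^{-d}/d!$ contains a simplex with vertices in $\mathcal N$ and at least half its volume. Indeed, these simplices form a compact family. Each has in its interior a simplex of more than half its volume, and that choice also serves all nearby members.
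\end{enumerate}
Set $L_d=|\mathcal N|^2$. Let $\Delta_j=2^j\tau$, and let $J$ be the least index with $\Delta_J\ge6r$. As $F$ is $3$-Lipschitz, $Q_{\Delta_J}=Q$. For $j=J,\dots,0$ we construct simplices satisfying
\begin{equation}\label{inv}
\Sigma_j\subset Q_{\Delta_j},\qquad\vol\Sigma_j\ge\beta\vol Q_{\Delta_j},
\end{equation}
and we return a vertex of $\Sigma_0$. We start from a largest simplex $\Sigma_J$ in $Q$.

\emph{One stage.} Given $\Sigma_j$, write $\Delta=\Delta_j$ and choose affine coordinates in which $\Sigma_j$ is the standard simplex. At each point $x\in\mathcal N\cap Q$, average $q_j$ independent copies of
\[
\langle\hat g,x\rangle+\B_{\tilde f}(x\|x_t),\qquad \tilde f\text{ fresh},\quad t\text{ uniform in }\mathcal I,
\]
computed in the original coordinates. By \eqref{split}, this is an unbiased estimate $\hat\Phi(x)$ of $\Phi(x)$, up to a common additive constant that plays no role. Keep the points with $\hat\Phi(x)\le\min\hat\Phi+\Delta/4$, and let $\Sigma_{j-1}$ be a largest simplex spanned by them. If they span no simplex of positive volume, return any point of $Q$.

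Suppose that \eqref{inv} holds at $j$ and that every estimate satisfies
\begin{equation}\label{acc}
|\hat\Phi(x)-\Phi(x)|\le(\Delta+\Phi(x))/32 .
\end{equation}
By fact 2 and \eqref{inv}, $Q_\Delta\subset[-1/\beta,1/\beta]^d$. By fact 1, $\vol Q_{\Delta/16}\ge16^{-d}/d!$. Facts 2 and 3 then give a simplex in $Q_{\Delta/16}$ with vertices in $\mathcal N$ and volume at least
\[
\tfrac12d^{-d}\vol Q_{\Delta/16}\ge\beta\vol Q_{\Delta/2}.
\]
Its vertices have $\hat\Phi\le\Delta/10$, while $\min\hat\Phi\ge-\Delta/32$, so they are kept. Every kept point has $\frac{31}{32}\Phi-\frac\Delta{32}\le\frac\Delta{10}+\frac\Delta4$, and hence $\Phi\le\Delta/2$. Thus \eqref{inv} holds at $j-1$.

\emph{Budget and failure probability.} Take $q=M/(6|\mathcal N|)$ and $q_j=\lceil q2^{-j/2}\rceil$. We have $J\le\log_2(12n)\le4\sqrt n$. By \eqref{params}, the number of samples used is at most $|\mathcal N|(3q+J)\le M$.

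By \eqref{small} and \eqref{range}, one copy has variance at most $4r(\Phi(x)+6r^2)$. Since $\tau\le r^2$ and $\tau\le\Delta_j$, this is at most $24r^3(\Phi(x)+\Delta_j)/\tau$. By Chebyshev's inequality, \eqref{acc} fails at a given point with probability at most
\[
\frac{Cr^3}{q_j\tau\Delta_j}\le\frac{Cr^3}{q\tau^2}\,2^{-j/2}.
\]
Summing over points and stages gives $Cp\le C\delta^8$.
\end{proof}

We can now bound the error of Algorithm 1, returning to general $\lambda$ and $G$ in the statement.

\begin{theorem}\label{upper}
Let $1\le m\le n$ and $L=\min\{L_d,\ d\ln(10n)\}$. Under \eqref{class},
\[
R^{(2)}_{n,m}\le\frac{\sigma^2}{2\lambda n}+C\,\frac{G^2}{\lambda n}\Big(\frac{L\sqrt n}m\Big)^{1/30}.
\]
\end{theorem}

\begin{proof}
Take $\lambda=G=1$ and use the routine with the smaller $L$. If $\delta>1/12$, the bound $2/(n+1)$ suffices. Otherwise, let $\mathcal H$ be the event that $\mathcal G$ holds and $\Phi(z_1)\le\tau$. The lemmas give $\Pr(\mathcal H^c)\le C\delta^8$.

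On $\mathcal H$, strong convexity gives $F(w^*)\ge F(u)+\frac12\|w^*-u\|^2$ and $\|z_1-u\|\le\sqrt{2\tau}$. Hence
\begin{align*}
S(z_1)&=F(z_1)-F(w^*)+\langle\xi,w^*-z_1\rangle\\
&\le\tau-\tfrac12\|w^*-u\|^2+\|\xi\|\big(\|w^*-u\|+\sqrt{2\tau}\big)\\
&\le\tfrac12\big(\|\xi\|+\sqrt{2\tau}\big)^2 .
\end{align*}
Therefore
\begin{equation}\label{good}
\E[S(z_1)\mathbf 1_{\mathcal H}]\le\tfrac12\big(\sigma/\sqrt N+\sqrt{2\tau}\big)^2\le\frac{\sigma^2}{2n}+\frac{C\delta}n .
\end{equation}

The last loop limits the damage on $\mathcal H^c$. Condition on everything before it. The usual telescoping bound for SGD with constant step $\eta=\delta/n$ gives, for every $w\in\Gamma$,
\[
\E f(y)\le f(w)+\frac{\|z_1-w\|^2}{2\eta k}+\frac\eta2,\qquad\text{where }\eta k\ge\delta^2 .
\]
Take $w=z_1$ on $\mathcal H$ and $w=w^*$ on $\mathcal H^c$. We always have $\|z_1-w^*\|^2\le2r^2+2V_{k+1}$. By Lemma \ref{sgd} and the Cauchy--Schwarz inequality,
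\[
\frac1{2\delta^2}\E\big[\|z_1-w^*\|^2\mathbf 1_{\mathcal H^c}\big]\le\frac C{\delta^2}\Big(r^2\delta^8+\frac{\delta^4}k\Big)\le\frac{C\delta}n .
\]
Adding this and $\eta/2$ to \eqref{good} proves the theorem.
\end{proof}

The constant $1/2$ is four times smaller than the constant $2$ of \cite{cheng,lsb}, and the leading term contains $\sigma$ in place of $G$. A recent improvement of that constant is $\pi^2/8$, obtained by Zhu, Zhang and Xia \cite{zzx} for exact subgradients. They show that it is optimal, in unrestricted dimension, among averages of iterates with steps $a/(\lambda t)$.

The idea of estimating a linear term from many samples and correcting it with paired calls comes from SVRG \cite{svrg}. Frostig, Ge, Kakade and Sidford \cite{frostig} used it to match empirical risk minimization in one pass; see also \cite{jp}. Those results assume smoothness, which Lemma \ref{bregman} avoids by using the whole SGD trajectory as the anchor.

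\section{Lower Bound}

Assume $\sigma>0$ and $\sigma+\lambda D\le G$. Rescale so that $\lambda=\sigma=1$, and translate so that $0$ is interior to $\Gamma$. The hard objective is a quadratic with a small rounded kink at its minimizer. The kink raises the loss of an inaccurate output, but it also makes the oracle more informative. We show that the first effect is the larger one.

Fix once and for all a smooth, odd, nondecreasing function $h$ with $h=1$ on $[1/10,\infty)$. For parameters $\epsilon\in[0,1]$ and $A\ge1$, let
\[
\phi(v)=v+\epsilon h(v),\qquad\nu=n/d,\qquad a=A/\sqrt{nd}.
\]
Let $[s]$ be the projection of $s\in\mathbb R$ onto $[-a,a]$. For $|\vartheta|\le A$, put
\[
\mu_\vartheta(s)=\nu^{-1/2}\phi\big(\sqrt{nd}\,[s]-\vartheta\big).
\]
Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is uniform over methods. For large $n$ we have $[-a,a]^d\subset\Gamma$ and $|\mu_\vartheta|\le1/3$.

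An instance is indexed by $\theta\in[-A,A]^d$. A sample consists of a uniform \emph{type} $j\in\{1,\dots,d\}$, an independent $Z\sim N(0,1)$, and a threshold $T\in(-a,a)\cup\{\pm\infty\}$ with
\[
\Pr(T\le s\mid j)=\tfrac12\big(1+\mu_{\theta_j}(s)\big),\qquad s\in\mathbb R .
\]
Let $\ell_T(s)=|s-T|$ for finite $T$, and let $\ell_{-\infty}(s)=a+s$ and $\ell_{+\infty}(s)=a-s$. The sample function is
\begin{equation}\label{hard}
\tilde f(x)=\ell_T(x^{(j)})+\tfrac12\operatorname{dist}\big(x,[-a,a]^d\big)^2+Z .
\end{equation}
Its subgradient is a known vector plus $b$ times the $j$th unit vector, where the bit $b$ is $+1$ if $T\le x^{(j)}$ and $-1$ otherwise. So the subgradient has norm at most $1+D\le G$ and variance at most $1$.

The mean $f$ is separable. Its $j$th component has derivative $\mu_{\theta_j}(s)/d+s-[s]$, whose slope is at least $1$. Hence \eqref{class} holds and $w^*=\theta/\sqrt{nd}$. Integrating this derivative gives
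\begin{equation}\label{loss}
nS(y)\ge\frac1d\sum_{j=1}^d\Big(\frac{e_j^2}2+\epsilon|e_j|-\frac\epsilon{10}\Big),\qquad e_j=\sqrt{nd}\,[y^{(j)}]-\theta_j .
\end{equation}

We give the $\theta_j$ independent priors with density $A^{-1}\cos^2(\pi\vartheta/(2A))$, whose Fisher information is $\pi^2/A^2$. First we remove the function values from the problem.

\begin{lemma}\label{values}
Up to an error $o(1)$ in the expectation of the right side of \eqref{loss}, we may assume that a first call returns only $(j,b)$ and that a full reveal returns only $T$.
\end{lemma}

\begin{proof}
Together with the first answer, $T$ determines the whole sample, which justifies the second assumption. Now modify each reported value by replacing $\ell_T(x^{(j)})$ with $a+bx^{(j)}$. The method can simulate the modified value from $(j,b)$.

The value is unchanged if $T$ is infinite, and otherwise moves by at most $2a$. Condition on $\theta$, on all types and thresholds, and on the method's random seed. Each value is then Gaussian with variance $1$ given the past. Since $\Pr(T\text{ finite})\le(A+1)/\sqrt\nu$, the chain rule bounds the Kullback--Leibler divergence between the two experiments by
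\[
n\cdot2a^2\cdot(A+1)/\sqrt\nu=o(1).
\]
Pinsker's inequality completes the proof, because $|e_j|\le2A$.
\end{proof}

We work in this reduced experiment, and fix a method and a coordinate $j$. Let $\mathcal D_t$ be everything the method knows just before it calls sample $t+1$, and let $\mathcal D_n$ be its final data. Let $W_t$ be the derivative in $\theta_j$ of the log joint density of $(\theta,\mathcal D_t)$, and put $I_t=\E W_t^2$.

All conditional likelihoods are smooth and positive, and the prior vanishes at $\pm A$. So we can integrate by parts, as in the proof of the van Trees inequality \cite{gl}:
\begin{equation}\label{parts}
\E\,\psi'(U-\theta_j)=\E\big[\psi(U-\theta_j)W_t\big]
\end{equation}
for every $C^1$ function $\psi$ and every bounded $\mathcal D_t$-measurable $U$. We apply \eqref{parts} both to the queries and to the output.

\begin{lemma}\label{info}
(Information gained) Let $\epsilon>0$, $A=1/\epsilon$ and $m=O(\sqrt n)$. Let $K_j\sqrt\nu$ be the expected number of reveals of samples of type $j$. Then
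\[
I_n\le1+\tfrac43\epsilon+C(1+K_j)\epsilon^2+o(1).
\]
\end{lemma}

\begin{proof}
Given $\theta$, the scores of successive observations are martingale differences, so their contributions to $I_t$ add. Only samples of type $j$ contribute.

A threshold of type $j$ has density $\frac d2\phi'(\sqrt{nd}\,s-\theta_j)$ on $(-a,a)$. Its two atoms have masses at least $1/3$, with derivatives in $\theta_j$ of size at most $C/\sqrt\nu$. Since $\phi'\ge1$, its Fisher information is at most
\[
I_T=\frac{\epsilon^2}{2\sqrt\nu}\int(h'')^2+\frac C\nu .
\]
Each value of the bit has probability at least $1/3$. By the chain rule for Fisher information, a reveal therefore contributes at most $3I_T$ given the bit already seen. The prior and all reveals together contribute at most
\[
\iota=C(1+K_j)\epsilon^2+o(1).
\]

Now let $U_i=\sqrt{nd}\,[x_i^{(j)}]$. Sample $i$ has type $j$ with probability $1/d$, and its bit then has information $\phi'(U_i-\theta_j)^2/(\nu(1-\mu^2))$, where $\mu=o(1)$ is the mean of the bit. Hence
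\begin{equation}\label{rec}
I_t\le\iota+\frac{1+o(1)}n\sum_{i\le t}\E\,\phi'(U_i-\theta_j)^2 .
\end{equation}
Since $\phi'\le1+C\epsilon$, this gives the preliminary bound
\[
\sqrt{I_t}\le\sqrt\iota+(1+C\epsilon)\sqrt{t/n}+o(1).
\]

Next, $(\phi')^2\le1+(2\epsilon+C\epsilon^2)h'$. Applying \eqref{parts} with $\psi=h$, and using $|h|\le1$, gives
\[
\E\,h'(U_i-\theta_j)\le\sqrt{I_{i-1}} .
\]
In words, early queries cannot hit the kink often. Substitute these bounds into \eqref{rec} and use $\frac1n\sum_{i\le n}\sqrt{(i-1)/n}\le\frac23$:
\[
I_n\le\iota+1+(2\epsilon+C\epsilon^2)\Big(\sqrt\iota+\tfrac23(1+C\epsilon)\Big)+o(1).
\]
The claim follows from $2\epsilon\sqrt\iota\le\epsilon^2+\iota$.
\end{proof}

\begin{lemma}\label{stein}
(Loss incurred) For all $\epsilon\in[0,1]$ and $A\ge1$,
\[
\E\Big[\frac{e_j^2}2+\epsilon|e_j|\Big]\ge1-\frac{I_n}2+\epsilon\sqrt{\frac2\pi}-\frac{\epsilon^2}2 .
\]
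\end{lemma}

\begin{proof}
We use the solution of Stein's equation \cite{stein} for the absolute value. This is the odd $C^1$ function $\chi$ given for $v\ge0$ by
\[
\chi(v)=1-\sqrt{2/\pi}\,\exp(v^2/2)\int_v^\infty\exp(-s^2/2)\,ds .
\]
It satisfies $|\chi|\le1$, and differentiation gives $v\chi(v)-\chi'(v)=|v|-\sqrt{2/\pi}$.

Let $\psi(v)=v+\epsilon\chi(v)$. By \eqref{parts}, $2\E\psi'(e_j)\le\E\psi(e_j)^2+I_n$. On the other hand,
\[
\psi(v)^2-2\psi'(v)=v^2-2+2\epsilon\big(|v|-\sqrt{2/\pi}\big)+\epsilon^2\chi(v)^2 .
\]
Combining these two relations proves the lemma.
\end{proof}

The two first-order effects can now be compared. The loss gains $\sqrt{2/\pi}-1/10>0.697$ per unit of $\epsilon$, while the added information removes at most $2/3$.

\begin{theorem}\label{lower}
Fix $d$ and $\Gamma$, and let $\sigma>0$ and $\sigma+\lambda D\le G$. There is an absolute constant $c>0$ such that, for every $K\ge0$,
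\[
\liminf_{n\to\infty}\ nR^{(\infty)}_{n,\lfloor K\sqrt{dn}\rfloor}\ge\frac{\sigma^2}\lambda\Big(\frac12+\frac c{1+K}\Big).
\]
Moreover, $\liminf_{n\to\infty}nR^{(\infty)}_{n,n}\ge\sigma^2/(2\lambda)$.
\end{theorem}

\begin{proof}
With at most $K\sqrt{dn}$ reveals, the average of the $K_j$ is at most $K$. Combining \eqref{loss} with Lemmas \ref{values}--\ref{stein}, every method has Bayes risk satisfying
\[
n\E S(y)\ge\frac12+\Big(\sqrt{\frac2\pi}-\frac1{10}-\frac23\Big)\epsilon-C(1+K)\epsilon^2-o(1).
\]
The bracket exceeds $0.03$. Taking $C\ge1$ and $\epsilon=0.015/(C(1+K))$ proves the first claim.

For the second claim, take $\epsilon=0$ and give the method all thresholds. Only the atoms depend on $\theta$, and a threshold of type $j$ has information $(1+o(1))/\nu$. So $I_n\le\pi^2/A^2+1+o(1)$. Apply Lemma \ref{stein} and let $A\to\infty$.
\end{proof}

\begin{corollary}\label{threshold}
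Under the assumptions of Theorem \ref{lower}, let $0\le m_n\le n$, and let $R$ be either $R^{(2)}$ or $R^{(\infty)}$. Then
\[
nR_{n,m_n}\to\frac{\sigma^2}{2\lambda}\qquad\text{if and only if}\qquad\frac{m_n}{\sqrt n}\to\infty .
\]
\end{corollary}

\begin{proof}
If $m_n/\sqrt n\to\infty$, use Theorem \ref{upper} with $L\le L_d$, together with the second claim of Theorem \ref{lower}. Otherwise $m_n\le K\sqrt{dn}$ along a subsequence for some $K$, and the first claim applies.
\end{proof}

In regularized learning, each sample is itself strongly convex. Theorem \ref{upper} covers this smaller class, and the order $\sqrt n$ cannot be lowered there either.

\begin{corollary}\label{reg}
Under the assumptions of Theorem \ref{lower}, suppose that $m_n=o(\sqrt n)$ and that every sample is required to be $\lambda$-strongly convex. The minimax error with full reveals is still at least $(\frac12+c-o(1))\,\sigma^2/(\lambda n)$.
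\end{corollary}

\begin{proof}
Replace the second term of \eqref{hard} by $\frac12\|x\|^2$. In the law of $T$, replace $\mu_\vartheta(s)$ by $\mu_\vartheta(s)-d[s]$, which is still nondecreasing. The objective changes only by a constant, and the derivative in $\vartheta$ of the mean of a bit is unchanged. So the proof for $K=0$ applies as before.

Given its bit, a threshold is finite with probability $O(n^{-1/2})$. If it is infinite, the bit determines it. Hence, with probability $1-o(1)$, all $m_n$ reveals agree with what the method could have predicted without them. As $|e_j|\le2A$, they change the bound by $o(1)$.
\end{proof}

These lower bounds are uniform over the class, and the hard instances depend on $n$. They are therefore consistent with the asymptotic efficiency of averaged SGD on a fixed smooth instance \cite{pj}, and with its extension to nonsmooth problems that have an active manifold \cite{ddj}.

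The closest lower-bound argument we know is that of Kipnis and Duchi \cite{kd}. They apply the van Trees inequality to adaptive one-bit location estimation, and find that one bit per sample matches the efficiency of the sample median for a fixed regular distribution. For $d=1$, the family \eqref{hard} is also a one-bit median problem. What is new here is the kink at scale $n^{-1/2}$, and the time-dependent bound in Lemma \ref{info} on how often it can be hit.

\section{Discussion}

Both parts of the question in \cite{cheng} now have an answer in fixed dimension, under \eqref{class} and $0<\sigma\le G-\lambda D$. One first-order call per sample cannot attain $\sigma^2/(2\lambda n)$. A second call on a vanishing fraction of the samples can, provided that this fraction is large compared with $n^{-1/2}$. Revealing those samples in full does not move the threshold.

Several quantitative questions remain open. We have not found the exact minimax constant for $m=0$, even when $d=1$, and the constant $c$ produced by our proof is small. For $m=K\sqrt n$ with $K$ large and the other parameters fixed, the excess over $1/2$ lies between the orders $K^{-1}$ and $K^{-1/30}$. We made no attempt to optimize the latter exponent.

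The dependence on dimension is also unsettled. The constant $L_d$ is very large, and the grid search serves only to make the threshold exact. The Newton search solves one quadratic program over $Q$ per step. For fixed $G/\sigma$ it succeeds when $m\gg d\sqrt n\ln n$, while Theorem \ref{lower} shows that a factor of at least $\sqrt d$ is needed to make the excess small.

Finally, when every sample is strongly convex, Corollary \ref{reg} leaves open whether $K\sqrt n$ reveals already suffice for some finite $K$.

\end{document}
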